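# On the Sample Complexity of $\ell_p$-norm Robust Ensemble Decision Stumps and Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Robustness verification of an ensemble of decision stumps takes polynomial time for $\ell_0$ and $\ell_\infty$ perturbations, but is NP-hard for $\ell_p$ perturbations with $p\in(0,\infty)$. We ask whether the amount of training data divides along the same line, and show that it does. For $T$ stumps on $d\ge2$ features, the robust loss has VC dimension $O(T\log d)$ when $p\in\{0,\infty\}$, as the ordinary loss does. For rational $p\in(0,\infty)$, the dimension is $\Theta(Td\log(2T/d))$ when $d\le T$ and $\Theta(T^2+T\log d)$ when $d\ge T$. No choice of training algorithm removes the gap: for $d\ge T$ and every $p\in(0,\infty)$, any learner that outputs $T$ stumps needs $\Omega(T^2)$ examples to reach a small constant robust error. We also determine the behavior between the two regimes. Each bit of precision in the perturbation radius costs $\Theta(T)$ examples, up to about $T$ bits, and the dynamic programming verifier of Wang et al. (2020) achieves this trade-off.

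## 1. Introduction

Tree ensembles are vulnerable to small input perturbations (Kantchelian et al., 2016), and several methods train them with robustness certificates. For stump ensembles, Andriushchenko & Hein (2019) compute the $\ell_\infty$ robust loss exactly in polynomial time. Wang et al. (2020) do the same for $\ell_0$, and prove that every other $\ell_p$ norm makes verification NP-hard by a reduction from Knapsack. They then train against a dynamic programming (DP) verifier whose precision can be adjusted.

These methods certify training examples, while their purpose is robustness on new examples. The precision of the verifier is usually treated as a matter of running time, and it is not clear that either the precision or the norm should affect generalization. Indeed, for linear classifiers no norm increases the VC dimension (Cullina et al., 2018). In this paper we determine how both affect the data required by stump ensembles. Our contributions are as follows.

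- In the first part, we compute the VC dimension of the robust loss. For $\ell_0$ and $\ell_\infty$ it is nearly linear in the number of splits, even for tree ensembles, whose $\ell_\infty$ verification is NP-hard. For rational $p\in(0,\infty)$ we give matching upper and lower bounds for all $T$ and all $d\ge2$. The lower bound uses the Knapsack reduction as a memory: one stump stores up to $\Omega(T)$ bits, and the adversary reads them. The loss certified by the DP verifier with $P$ budget levels has dimension $\Theta(T\log(dP))$ until it reaches that of the exact loss.
- In the second part, we prove a lower bound for all training algorithms. Suppose the data are separated at radius $1+\gamma$ and robustness is required at radius $1$. For $d\ge T$ and a small constant error, a learner that outputs $T$ stumps needs
$$\Theta\big(T\min\{T,\log(2/\gamma)\}+T\log 2d\big)$$
examples. A learner with unrestricted output needs only $O(T\log 2d)$, by recent general results. Ordinary stump ensembles with ordinary norm balls therefore exhibit a nearly quadratic gap between proper and improper learning.

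Table 1 collects the results. Section 2 gives definitions and earlier work, Section 3 treats the VC dimension, and Section 4 treats training.

**Table 1.** Bounds for $T$ splits and $d\ge2$ features, with $k=\min\{d,T\}$ and $\Lambda=k\log(2T/k)$. The first row is earlier work. In the last column, the upper bounds for the exact loss assume that $p$ is rational.

| | $\ell_\infty$ | $\ell_0$ | $\ell_p$, $p\in(0,\infty)$ |
|---|---|---|---|
| Verifying stumps | polynomial | polynomial | NP-hard |
| Robust VC dimension, stumps | $\Theta(T\log d)$ | $O(T\log d)$ | $\Theta(T\Lambda+T\log d)$ |
| Robust VC dimension, trees | $O(T\log dT)$ | $O(T\log dT)$ | $\Theta(T\Lambda+T\log d)$ |
| DP-certified loss, $\log P\le\Lambda$ | – | – | $\Theta(T\log dP)$ |
| Proper learning, $d=T$, small constant error | $\Theta(T\log T)$ | $O(T\log T)$ | $\Theta(T^2)$ |

## 2. Background and Related Work

**Background.** Let $\mathcal S_{T,d}$ be the set of stump ensembles
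$$F(z)=w_0+\sum_{t=1}^T w_t\,\mathbf 1[z_{j(t)}\ge\eta_t],\qquad z\in\mathbb R^d .$$
Let $\mathcal E_{T,d}\supseteq\mathcal S_{T,d}$ be the set of sums of decision trees with real leaf values and at most $T$ such splits in total. Write $\mathrm{Ball}_p(x,\epsilon)=\{z:\|z-x\|_p\le\epsilon\}$. For $p>0$ we rescale so that $\epsilon=1$.

Logarithms are in base 2, and implicit constants depend only on $p$. Throughout,
$$k=\min\{d,T\},\qquad \Lambda=k\log(2T/k).$$
We have $\Lambda\ge k$, and concavity in $k$ gives $\Lambda\ge\log 2T$. If $d\ge T$, then $\Lambda=T$.

**Definition 1 (Robust VC dimension).** Let $U$ assign a nonempty set $U(x)\subseteq\mathbb R^d$ to each $x$. An ensemble $F$ is *robust* at $(x,y)$, where $y\in\{\pm1\}$, if $yF(z)>0$ for all $z\in U(x)$. Its robust loss is $0$ in that case and $1$ otherwise. We write $\mathrm{VC}_U(\mathcal H)$ for the largest number of labeled examples on which the losses of $F\in\mathcal H$ take every binary pattern. For $\ell_p$ balls we write $\mathrm{VC}_p(\mathcal H)$.

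**Definition 2 (Proper sample complexity).** For $\gamma\in[0,1]$, call a distribution *$\gamma$-separated* if some $F\in\mathcal S_{T,d}$ has expected robust loss zero at radius $1+\gamma$. Let $m_p(T,d,\gamma,\alpha)$ be the least sample size with which some learner, on every $\gamma$-separated distribution, outputs with probability at least $0.99$ a member of $\mathcal S_{T,d}$ whose expected robust loss at radius $1$ is at most $\alpha$. Learners may be randomized and have unlimited time.

The case $\gamma=0$ is ordinary realizable robust learning, and we set $\log(2/0)=\infty$. Positive $\gamma$ is the *tolerance* of Ashtiani et al. (2023).

We use two classical facts, for $\alpha\le1/8$.

- **(F1)** If a loss class has VC dimension $D\ge1$, then with probability $0.99$ every hypothesis with zero loss on $O(D\log(1/\alpha)/\alpha)$ samples has expected loss at most $\alpha$ (Blumer et al., 1989).
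- **(F2)** If a class shatters $D\ge2$ points, then learning it to error $\alpha$ with probability $0.99$ needs $\Omega(D/\alpha)$ samples, already for distributions on these points (Ehrenfeucht et al., 1989).

**Robust generalization.** Cullina et al. (2018) introduced the adversarial VC dimension. If perturbation sets have size at most $\kappa$, the robust loss has dimension at most $O(\log 2\kappa)$ times the ordinary one (Attias et al., 2022; see also Sabato & Tishby, 2012). A ball can meet up to $2^\Lambda$ cells of an ensemble, so counting of this kind loses a factor $\Lambda$ for every norm. We show that this factor can be removed for $p\in\{0,\infty\}$ and is necessary otherwise.

**Proper and improper learning.** Montasser et al. (2019) constructed classes of VC dimension one with no proper robust learner. Bhattacharjee et al. (2023) and Ashtiani et al. (2025) gave such constructions with tolerance. These classes are built for the purpose, whereas ours is prescribed.

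For a class of VC dimension $D$, robust empirical risk minimization followed by discretization uses $\tilde O(Dd\log(2d/\gamma)/\alpha)$ examples (Ashtiani et al., 2025). For stumps we remove the factor $d$ and prove a matching lower bound.

Montasser (2026) and Hanneke & Shaeiri (2026) proved that an improper learner needs only $O(D/\alpha)$ examples in the realizable case, for any perturbation sets. Our lower bound shows that stump ensembles do not admit a proper version of this theorem.

## 3. $\ell_p$-norm Robust VC Dimension of Stumps and Trees

**Summary of our results.** With the thresholds fixed, no adversary can make the leaf values contribute more than $O(T\log 2T)$ to the dimension. What matters is how precisely the adversary can sense the thresholds. An $\ell_0$ or $\ell_\infty$ ball compares each threshold with at most two numbers. The other $\ell_p$ balls compare sums of distances with a budget, which is much more informative.

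### 3.1. Fixed thresholds

The next proposition counts vertices of a Minkowski sum of lattice polytopes. Pachter & Sturmfels (2004) and Elizalde & Woods (2007) used this idea to count inference functions of graphical models.

**Proposition 1.** *Let $m\ge L$ and $R\ge 1$. Let $Z_1,\dots,Z_m\subseteq\{0,1\}^L$ be nonempty sets of vectors with at most $R$ ones each, and let $y_i\in\{\pm1\}$. As $w$ ranges over $\mathbb R^L$, the vector*
$$\Big(\mathbf 1\big[\min_{\chi\in Z_i}y_i\langle w,\chi\rangle>0\big]\Big)_{i\le m}$$
*takes at most $(4e^2Rm^2/L^2)^L$ values.*

*Proof.* Order $\mathbb Z^L$ by the value of $\langle w,\cdot\rangle$, breaking ties lexicographically. This total order $\preceq_w$ is compatible with addition. Let $v_i(w)$ be the least element of $y_iZ_i$.

The sum $\sum_i v_i(w)$ determines all of its terms. Indeed, $v_i(w)\preceq_w v_i(w')$ for every $i$, so equal sums force equal terms. The sum is an integer vector of $\ell_1$ norm at most $mR$. The number of possible tuples $(v_i(w))_i$ is therefore at most
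$$2^L\binom{mR+L}{L}\le(4emR/L)^L .$$
For a fixed tuple, the vector in the statement is $(\mathbf 1[\langle w,v_i\rangle>0])_i$. By Sauer's lemma for homogeneous halfspaces, it takes at most $(em/L)^L$ values. ∎

An ensemble in $\mathcal E_{T,d}$ can be written with exactly $T$ splits, $R\le T$ trees and at most $2T$ leaves. Then $F(z)=\langle w,\chi(z)\rangle$, where $w$ lists the leaf values and $\chi(z)$ marks the $R$ leaves reached by $z$. Given $m=\mu T\ge2T$ examples, put $Z_i=\chi(U(x_i))$ and pad to $L=2T$. Once the sets $Z_i$ are fixed, Proposition 1 allows at most
$$(e^2R\mu^2)^{2T}\tag{1}$$
loss patterns. For stumps we may take $R\le d$, by merging all stumps on one feature into one tree.

### 3.2. $\ell_0$ and $\ell_\infty$ perturbations

Call $U$ *$q$-rectilinear* if, for each $x$, every axis can be partitioned into at most $q$ intervals so that $U(x)$ is a union of the resulting product cells. Single points count as intervals. The $\ell_\infty$ balls are 3-rectilinear, with breakpoints $x_j\pm\epsilon$. So are the $\ell_0$ balls and the singletons, with middle intervals $\{x_j\}$.

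**Theorem 1.** *If $U$ is $q$-rectilinear, then*
$$\mathrm{VC}_U(\mathcal S_{T,d})=O(T\log 2dq),\qquad \mathrm{VC}_U(\mathcal E_{T,d})=O(T\log 2dqT).$$

*Proof.* Suppose $m=\mu T\ge2T$ examples are shattered. Their partitions have at most $m(q-1)$ breakpoints on each axis. A threshold lies at a breakpoint or in a gap, so it has at most $2mq$ possible *positions*.

The *type* of an ensemble consists of its forest shape, the feature of each split, the order (with ties) of the thresholds on each axis, and their positions. For two ensembles of one type, each axis has an increasing bijection that fixes the breakpoints and maps the first ensemble's thresholds to the second's. These maps preserve every $U(x_i)$. Hence the type determines $Z_1,\dots,Z_m$.

Writing the nodes in preorder shows that there are at most $8^T$ forest shapes. There are thus at most $(8\cdot d\cdot T\cdot2mq)^T=(16dqT^2\mu)^T$ types.

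For stumps, arrange that there are exactly $T$ distinct splits, adding zero weights if necessary, and merge them by feature in increasing order of threshold. The type is then determined by a multiset of $T$ feature–position pairs. There are at most $\binom{2dqm+T}{T}\le(3edq\mu)^T$ of these.

Multiplying by (1) gives $2^\mu\le A\mu^5$, where $A=O(dqT^4)$ for trees and $A=O(d^3q)$ for stumps. Hence $\mu=O(\log 2A)$. ∎

For $\ell_\infty$, the stump bound is tight by the following standard construction, proved in Appendix A.

**Proposition 2.** *For every $\rho>0$ there are $\max\{T+1,\lceil T/2\rceil\lfloor\log d\rfloor\}=\Omega(T\log2d)$ points with the following property. For every labeling of them, some $F\in\mathcal S_{T,d}$ is robust at all of them against $\ell_\infty$ perturbations of radius $\rho$.*

### 3.3. $\ell_p$ perturbations with $p\in(0,\infty)$

As in the reduction of Wang et al. (2020), a step of height $v$ placed at distance $(v/N)^{1/p}$ acts as a Knapsack item of value $v$ and weight $v/N$. We use one shared set of such items to read many stored numbers. Reading many bits from one real parameter is a familiar source of VC lower bounds for neural networks (Koiran & Sontag, 1997; Bartlett et al., 1998). Here the model is additive, and the adversary does the reading.

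**Theorem 2.** *Let $p\in(0,\infty)$, $d\ge2$ and $\gamma\in[0,1]$. If $\mathrm{Ball}_p(x,1)\subseteq U(x)\subseteq\mathrm{Ball}_p(x,1+\gamma)$ for all $x$, then*
$$\mathrm{VC}_U(\mathcal S_{T,d})=\Omega\big(T\min\{\Lambda,\log(2/\gamma)\}+T\log2d\big).$$

*Proof.* Proposition 2 gives the second term. For the first, take positive integers $K,n,\ell$, put $\beta=2^\ell$ and $N=\beta^n$, and assume $(1+\gamma)^p<1+1/N$. We shatter $Kn\ell$ examples using $n+1$ features.

Let $a_1,\dots,a_K\in\{0,\dots,N-1\}$ be arbitrary. Let $A_0=\{0,\dots,\beta-1\}$. For $1\le\lambda\le\ell$, let $A_\lambda$ consist of the elements of $A_0$ whose $\lambda$-th bit is zero. For $0\le j<n$, $0\le\lambda\le\ell$, $1\le i\le K$ and $0\le t<5$, define
$$g_j(10\lambda+t)=\max\{b\beta^j:b\in A_\lambda,\ b\beta^j\le Nt^p\},$$
$$g_n(10i+t)=(N-a_i)\,\mathbf 1[N-a_i\le Nt^p].$$
Set these functions to zero elsewhere. The ensemble $F(z)=N-\frac12-\sum_{j=0}^n g_j(z_j)$ has at most $n(\ell+1)\beta+2K$ stumps.

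For each $i$, each $j<n$ and each $\lambda\ge1$, take the example with label $+1$, with $x_n=10i$ and $x_j=10\lambda$, and with all other coordinates zero. We claim that its loss is $1$ exactly when the $j$-th base-$\beta$ digit of $a_i$ lies in $A_\lambda$.

Suppose the digit lies in $A_\lambda$, and write $a_i=\sum_{j'} b_{j'}\beta^{j'}$. Increase each coordinate $j'<n$ by $(b_{j'}\beta^{j'}/N)^{1/p}$, and increase coordinate $n$ by $(1-a_i/N)^{1/p}$. This perturbation has norm $1$ and gives $F=-\frac12$.

Conversely, suppose $F(z)\le0$ for some $z\in\mathrm{Ball}_p(x,1+\gamma)$. No coordinate moves by more than $2$, so $g_{j'}(z_{j'})\le N|z_{j'}-x_{j'}|^p$ for every $j'\le n$. The sum of these values is an integer that is at least $N$ and less than $N+1$, so it equals $N$. The first $n$ terms total at most $N-1$. Thus $g_n(z_n)=N-a_i$, and the first $n$ terms total $a_i$. By uniqueness of base-$\beta$ expansions, the $j$-th digit of $a_i$ lies in $A_\lambda$. This proves the claim, so the examples are shattered.

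It remains to choose the parameters. For $T\ge8$ put
$$K=\lfloor T/4\rfloor,\qquad n_0=\min\{d-1,\lfloor T/8\rfloor\},\qquad \ell_0=\lfloor\log_4(T/2n_0)\rfloor .$$
Then $n_0\ell_0=\Omega(\Lambda)$. Any $n\le n_0$ and $\ell\le\ell_0$ use at most $n_04^{\ell_0}+2K\le T$ stumps. The condition on $\gamma$ holds if $n\ell\le\log(1/\gamma)-C$, for a constant $C=C(p)$.

Let $M=\min\{n_0\ell_0,\lfloor\log(1/\gamma)-C\rfloor\}$. If $M\ge1$, take $\ell=\min\{\ell_0,M\}$ and $n=\lfloor M/\ell\rfloor$, so that $M/2\le n\ell\le M$. If $M<1$ or $T<8$, the minimum in the theorem is $O(1)$, and Proposition 2 suffices. ∎

Deeper trees do not increase this bound.

**Theorem 3.** *For rational $p\in(0,\infty)$ and $d\ge2$, both $\mathrm{VC}_p(\mathcal S_{T,d})$ and $\mathrm{VC}_p(\mathcal E_{T,d})$ are $\Theta(T\Lambda+T\log d)$.*

The lower bound is Theorem 2 with $\gamma=0$. The upper bound is proved in Appendix B. The norms already differ in the plane, where stumps have dimension $\Theta(T)$ for $\ell_\infty$ and $\Theta(T\log T)$ for $\ell_1$ and $\ell_2$.

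### 3.4. The dynamic programming verifier

Measure budgets in $p$-th powers, fix a precision $\nu\le1$, and let $P$ be the least integer with $P\nu>1$. The recursion of Wang et al. (2020, Section 3.2) gives feature $j$ a budget below $b_j\nu$, for positive integers $b_j$ with $\sum_j(b_j-1)\le P-1$. It therefore computes the minimum of $yF$ over
$$V_P(x)=\Big\{z:\sum_j\big\lfloor|z_j-x_j|^p/\nu\big\rfloor\le P-1\Big\}.$$
The map $V_P$ is $(2P+1)$-rectilinear, and
$$\mathrm{Ball}_p(x,1)\subseteq V_P(x)\subseteq\mathrm{Ball}_p\Big(x,\big(1+\tfrac{d}{P-1}\big)^{1/p}\Big).\tag{2}$$

**Corollary 1.** *For every $p\in(0,\infty)$, we have $\mathrm{VC}_{V_P}(\mathcal S_{T,d})=O(T\log2dP)$. This is tight when $d\ge2$ and $\log P\le\Lambda$.*

*Proof.* The upper bound is Theorem 1. If $P/d$ exceeds a large enough constant, use (2) and Theorem 2 with $\gamma=O(d/P)$. Otherwise $\log2dP=O(\log2d)$, and Proposition 2 applies with $\rho=2^{1/p}$. ∎

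## 4. Training $\ell_p$-robust Stump Ensembles

A large VC dimension shows that some ensembles overfit. It does not show that a learner must choose one of them. For example, all the examples constructed for the first term of Theorem 2 are positive, so a constant classifier is robust on them. We now prove a lower bound that applies to every learner.

**Theorem 4.** *Let $p\in(0,\infty)$, $\gamma\in[0,1]$ and $\alpha\le1/2200$. Then*
$$m_p(T,d,\gamma,\alpha)=\Omega\Big(\frac{T\min\{k,\log(2/\gamma)\}+T\log2d}{\alpha}\Big),$$
*even if the learner may output $1.1T$ stumps. For rational $p$,*
$$m_p(T,d,\gamma,\alpha)=O\Big(\frac{T\min\{\Lambda,\log(2/\gamma)\}+T\log2d}{\alpha}\,\log\frac1\alpha\Big).$$
*For all $p$, the upper bound holds with $\log(2/\gamma)$ in place of the minimum.*

For $d\ge T$ we have $k=\Lambda=T$, so the bounds agree up to the factor $\log(1/\alpha)$. For $p\in\{0,\infty\}$, Theorem 1 and (F1) give a proper learner with $O(T\log(2d)\log(1/\alpha)/\alpha)$ examples. For every $p$, Theorem 1 applied to singletons and the results of Montasser (2026) and Hanneke & Shaeiri (2026) give an improper learner with $O(T\log(2d)/\alpha)$ examples.

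*Proof of the upper bounds.* For $\gamma>0$, choose $P=O(d/\gamma)$ so that (2) gives $V_P(x)\subseteq\mathrm{Ball}_p(x,1+\gamma)$. Output any member of $\mathcal S_{T,d}$ that the DP verifier certifies on the whole sample. One exists almost surely, and Corollary 1 and (F1) apply. For the bound with $\Lambda$, use the exact robust loss, together with the upper bound of Appendix B, which holds for all $d$. ∎

The lower bound has the following plan. We force the learner to place a single jump in each of $K$ short intervals. A positive and a negative example approach the jump from opposite sides. Each adversary divides its budget between this approach and $n$ shared digit features. Wherever the learner puts the jump, both adversaries can cross it with the same digits, so the learner fails on one of the two examples. The training data say which digit strings are safe, but only one bit at a time.

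### 4.1. The hard distributions

Fix positive integers $K$ and $n$, and put $N=2^n$. Write $v[j]$ for the $j$-th bit of $v$, where $0\le j<n$.

**Scales.** Let $\tau=c/N^2$ and $h=\tau/p$. By Taylor's theorem, a small enough $c=c(p)>0$ gives $\tau N\le\frac12$, $hN\le\frac1{10}$ and
$$\big|(1-\tau t)^{1/p}-(1-ht)\big|\le h/100\qquad(|t|\le N).\tag{3}$$
Put $c_j=(\tau2^j)^{1/p}\le1$ and $\delta=c'\tau^{1/p}/N$. A small enough $c'=c'(p)>0$ gives
$$2\delta\le c_j,\qquad (c_j-\delta)^p\ge\tau2^j\Big(1-\frac1{10N}\Big).\tag{4}$$
Finally, there is a constant $C_p$ such that $\gamma_0=2^{-C_pn}$ satisfies
$$\gamma_0<\delta,\qquad\gamma_0\le h/4,\qquad(1+\gamma_0)^p\le1+\tau/10 .$$

**Targets.** Put $\theta=1/(32n)$. For $a\in\{0,\dots,N-1\}^K$, the target $F_a$ is the sum of the following functions of $3n+6$ features.

- *Digits* $z_0,\dots,z_{n-1}$ contribute $\sum_j2^j\mathbf 1[z_j\ge0]$. We call this number the *state* of the point.
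- The *probe* $s$ contributes $\sum_{i=1}^K2N\,\mathbf 1[20i-ha_i\le s<20i+6]$.
- The *offset* $o$ contributes $\sum_{i=1}^K(N-a_i)\,\mathbf 1[20i-3\le o<20i+3]$.
- *Switches* $A,B,C,R_1,\dots,R_{2n}$ each have one stump with threshold $3$. The weights are $\frac12-2N$ for $A$, $\theta$ for $B$, $2\theta$ for $C$, and $4\theta$ for each $R_l$. A switch is *off* at position $0$ and *on* at position $6$.
- The *level* feature has thresholds $6t-3$ for $t=1,\dots,11$. It contributes $-\kappa_t$ at position $6t$, with $\kappa_t$ as in Table 2.

The target has $4K+3n+14$ stumps. Its *score* is its value without the level term.

**Tests.** A test of type $t$ is a pair consisting of a positive and a negative example, both with level feature $6t$. Unless stated otherwise, $s=o=0$, all switches are off, and all digits equal $-1-\delta$. Put
$$\bar s_i=20i+1+h/2,\qquad \underline s_i=20i-1-h(N-\tfrac12).$$

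**Table 2.** The tests. Type 5 has one test for each $n$-element set $S\subseteq\{1,\dots,2n\}$. Types 6–10 have one test for each $i\le K$. Type 11 has one test for each pair $(i,j)$.

| $t$ | Positive example | Negative example | Scores | $\kappa_t$ |
|---|---|---|---|---|
| 1 | $B$ on | defaults | $\theta,\ 0$ | $\theta/2$ |
| 2 | $B$ on, all digits $1+\delta$ | all digits $1+\delta$ | $N-1+\theta,\ N-1$ | $N-1+\theta/2$ |
| 3 | $C$ on | $B$ on | $2\theta,\ \theta$ | $3\theta/2$ |
| 4 | $R_1$ on | $B,C$ on | $4\theta,\ 3\theta$ | $7\theta/2$ |
| 5 | $B$ and $R_l$ ($l\in S$) on | $R_l$ ($l\in S$) on | $4n\theta+\theta,\ 4n\theta$ | $4n\theta+\theta/2$ |
| 6 | $s=\bar s_i$ | $s=\underline s_i$ | $2N,\ 0$ | $N$ |
| 7 | $s=\bar s_i$ | $s=20i+9$ | $2N,\ 0$ | $N$ |
| 8 | $o=20i$ | $o=20i-6$ | $N-a_i,\ 0$ | $1/2$ |
| 9 | $o=20i$ | $o=20i+6$ | $N-a_i,\ 0$ | $1/2$ |
| 10 | $s=\bar s_i$, $A$ on | $s=\underline s_i$, all $R_l$ on | $1/2,\ 1/4$ | $3/8$ |
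| 11 | $x_i^+$ | $x^-_{i,j,1-a_i[j]}$ | see below | $N-1/4$ |

The points in type 11 are defined, for $b\in\{0,1\}$, as follows.

- $x_i^+$ has $o=20i$, $\ s=20i+1-h(N-0.4)$, and $z_l=c_l-\delta$ for all $l$.
- $x^-_{i,j,b}$ has $o=20i$, switch $A$ on, and $s=20i-1+0.6h-hb2^j$. Its digits are $z_j=(2b-1)(1+\delta)$ and $z_l=\delta-c_l$ for $l\ne j$.

Only the negative examples of type 11 depend on $a$, and each depends on a single bit.

**Proposition 3.** *The target $F_a$ is robust at radius $1+\gamma_0$ on every example in Table 2.*

*Proof.* For types 1–10, every coordinate is more than $1+\gamma_0$ away from all thresholds of its feature. The scores are therefore constant on the balls, and $\kappa_t$ lies strictly between them.

For type 11, the offset, switch and level terms are constant on the balls, and the only probe threshold within reach is $20i-ha_i$.

Consider a point of state $v$ in the ball around $x_i^+$. By (4), its digits use a budget of at least $\tau(N-1-v-0.1)$. The total budget is at most $1+0.1\tau$. By (3), the probe moves by at most $1-h(N-1.2-v)+0.01h$, so
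$$s\ge20i-h(v+0.81).$$
Thus $s<20i-ha_i$ forces $v\ge a_i$, and then the score $N-a_i+v$ is at least $N$. If instead $s\ge20i-ha_i$, the score exceeds $2N$.

Now consider a point of state $v$ in the ball around $x^-_{i,j,b}$, where $b\ne a_i[j]$. Digit $j$ cannot cross zero, so $v[j]=b$ and $v\ne a_i$. The other digits use a budget of at least $\tau(v-b2^j-0.1)$. The same calculation gives
$$s\le20i-h(v-0.81).$$
Thus $s\ge20i-ha_i$ forces $v\le a_i-1$, and then the score $N-a_i+v+\frac12$ is at most $N-\frac12$. If instead $s<20i-ha_i$, the score is negative.

In all cases $\kappa_{11}=N-\frac14$ separates the scores. ∎

### 4.2. What the tests force

An ensemble *passes* a test if it is robust at radius $1$ on both examples. Call it *regular* if it passes at least 99% of the tests of each type 1–10 and is robust at $(x_i^+,+1)$ for at least 99% of the indices $i$. This property does not depend on $a$.

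**Proposition 4.** *Let $G$ be a regular ensemble of at most $4.5K$ stumps. There are a set $I$ of at least $K/5$ indices and numbers $v_i\in\{0,\dots,N-1\}$ such that $G$ is not robust at $(x^-_{i,j,v_i[j]},-1)$ for any $i\in I$ and any $j$.*

*Proof.* Write $G$ as a constant plus a sum of one-variable functions $g_f$, one for each feature $f$. For a switch $f$, let $\Delta_f=g_f(6)-g_f(0)$, and put $u=\Delta_B$. Passing a test means that $G(z)>0>G(z')$ for every $z$ in the positive ball and every $z'$ in the negative ball. Types 1–4 have one test each, so $G$ passes them.

*Step 1: the digit functions are nearly flat.* In tests 1 and 2, move only digit $l$ in each example. This gives $u>0$ and
$$|g_{z_l}(t)-g_{z_l}(t')|<u\tag{5}$$
whenever $t,t'$ both lie in $[-2-\delta,-\delta]$ or both lie in $[\delta,2+\delta]$.

*Step 2: every $R_l$ outweighs this error.* Tests 3 and 4 give $\Delta_{R_1}>\Delta_C+u>2u$. For every passed test of type 5, the sum $\sum_{l\in S}\Delta_{R_l}$ lies in one fixed open interval of length $u$.

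Fix $l\ne1$. Pair each set $S$ that contains $1$ but not $l$ with the set obtained by replacing $1$ with $l$. These pairs are disjoint, and there are $\binom{2n-2}{n-1}>\frac14\binom{2n}{n}$ of them. So both tests in some pair are passed, which gives $|\Delta_{R_l}-\Delta_{R_1}|<u$. Hence
$$\sum_{l=1}^{2n}\Delta_{R_l}>2nu.\tag{6}$$

*Step 3: many intervals contain a single jump.* At least $0.94K$ indices $i$ are such that $G$ passes their tests of types 6–10 and is robust at $x_i^+$. For each of them, tests 6 and 7 force a probe threshold in each of
$$\big(20i-h(N-\tfrac12),\ 20i+\tfrac h2\big]\qquad\text{and}\qquad(\bar s_i,\ 20i+9].$$
Tests 8 and 9 force an offset threshold in each of $(20i-6,20i]$ and $(20i,20i+6]$.

Assign to $i$ every probe or offset stump whose threshold lies in $(20i-10,20i+10]$. Each of the indices above receives at least four stumps. Let $I$ consist of those that receive exactly four. Then $|I|\ge5(0.94K)-4.5K=K/5$.

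Fix $i\in I$. The only probe threshold in $(20i-10,\bar s_i]$ is the first one found above. Call it $\eta$, and let $J$ be the jump of $g_s$ there. Test 10 and (6) give
$$J+\Delta_A>2nu.\tag{7}$$

*Step 4: both adversaries cross the jump.* Choose $v=v_i\in\{0,\dots,N-1\}$ with $|\eta-(20i-hv)|\le h/2$. Fix $j$ and put $b=v[j]$.

Starting from $x_i^+$, move each digit with $v[l]=0$ to $-\delta$. This costs $\tau(N-1-v)$. Spend the remaining budget on decreasing the probe, and call the resulting point $z^+$.

Starting from $x^-_{i,j,b}$, move each digit $l\ne j$ with $v[l]=1$ to $\delta$. This costs $\tau(v-b2^j)$. Spend the remaining budget on increasing the probe, and call the resulting point $z^-$.

By (3), the probe of $z^+$ is within $0.01h$ of $20i-h(v+0.6)$, and the probe of $z^-$ is within $0.01h$ of $20i-h(v-0.6)$. They therefore lie in $(20i-10,\eta)$ and $[\eta,\bar s_i]$, respectively. For each digit, the two points lie in the same interval of (5). They differ in no other feature except $A$. By (5) and (7),
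$$G(z^-)-G(z^+)>J+\Delta_A-nu>0 .$$
Since $G$ is robust at $x_i^+$, we have $G(z^+)>0$. Hence $G(z^-)>0$, as required. ∎

### 4.3. Proof of the lower bound

Proposition 2 with $\rho=2$ and (F2) give the term $T\log(2d)/\alpha$, for any output class. For the other term, take
$$K=\lceil 11T/45\rceil,\qquad n=\min\Big\{\lfloor T/135\rfloor-6,\ \Big\lfloor\frac{d-6}3\Big\rfloor,\ \Big\lfloor\frac{\log(1/\gamma)}{C_p}\Big\rfloor\Big\}.$$
If $n<1$, then $\min\{k,\log(2/\gamma)\}=O(1)$ and we are done. Otherwise $n=\Omega(\min\{k,\log(2/\gamma)\})$. Moreover, $F_a$ has at most $T$ stumps and uses at most $d$ features, $\gamma\le\gamma_0$, and $1.1T\le4.5K$. Set any unused features to zero.

Define a distribution $\mathcal D_a$ as follows. With probability $1-2200\alpha$, return the positive example of type 3. Otherwise choose uniformly a type, then a test of that type, and then one of its two examples. By Proposition 3, $\mathcal D_a$ is $\gamma$-separated. Each side of each type has mass at least $100\alpha$, so an ensemble with expected robust loss at most $\alpha$ is regular.

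Choose $a$ uniformly, and give the learner $m\le Kn/(10^4\alpha)$ examples. The choices of types, test indices and sides are independent of $a$. The sample reveals $a_i[j]$ only if the negative example of test $(i,j)$ of type 11 is drawn. The expected number of revealed bits is at most $100\alpha m\le Kn/100$. With probability at least $0.9$, at most $Kn/10$ bits are revealed.

Condition on such a choice of types, test indices and sides, on the revealed bits, and on the learner's randomness. The output $G$ is now fixed, and the other bits remain independent and uniform.

If $G$ is not regular, its loss exceeds $\alpha$. Otherwise Proposition 4 gives at least $Kn/5-Kn/10=Kn/10$ unrevealed pairs $(i,j)$ with $i\in I$. For each of them, independently with probability $\frac12$, we have $a_i[j]\ne v_i[j]$. In that event $G$ fails on an example of mass $100\alpha/(Kn)$. With probability at least $\frac12$, this happens for at least half of the pairs, and the loss is then at least $5\alpha$.

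The learner thus fails with probability at least $0.45$ on average over $a$, and hence for some $a$. It needs more than $Kn/(10^4\alpha)$ examples. ∎

## 5. Conclusion

For stump ensembles, the norms that make verification hard also make proper robust learning require more data. Both effects come from the ability of an $\ell_p$ adversary to solve subset-sum problems with the thresholds. Our quadratic bounds use about $T$ bits of precision, and Theorem 4 shows that this is unavoidable. Rounding the budget, as the DP verifier does, controls the sample size as well as the running time.

We have not proved the upper bound of Theorem 3 for irrational $p$. For $d$ much smaller than $T$, Theorem 4 leaves a factor $\log(2T/d)$, in addition to $\log(1/\alpha)$. We also do not know whether a learner that outputs many more than $T$ stumps can match the improper rate.

## References

- M. Andriushchenko and M. Hein. Provably robust boosted decision stumps and trees against adversarial attacks. NeurIPS, 2019.
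- H. Ashtiani, V. Pathak and R. Urner. Adversarially robust learning with tolerance. ALT, 2023.
- H. Ashtiani, V. Pathak and R. Urner. Simplifying adversarially robust PAC learning with tolerance. COLT, 2025.
- I. Attias, A. Kontorovich and Y. Mansour. Improved generalization bounds for adversarially robust learning. JMLR, 2022.
- P. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. Neural Computation, 1998.
- R. Bhattacharjee, M. Hopkins, A. Kumar, H. Yu and K. Chaudhuri. Robust empirical risk minimization with tolerance. ALT, 2023.
- A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. JACM, 1989.
- D. Cullina, A. Bhagoji and P. Mittal. PAC-learning in the presence of adversaries. NeurIPS, 2018.
- A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. Information and Computation, 1989.
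- S. Elizalde and K. Woods. Bounds on the number of inference functions of a graphical model. Statistica Sinica, 2007.
- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning, 1995.
- S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.
- A. Kantchelian, J. D. Tygar and A. Joseph. Evasion and hardening of tree ensemble classifiers. ICML, 2016.
- P. Koiran and E. Sontag. Neural networks with quadratic VC dimension. JCSS, 1997.
- O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.
- O. Montasser, S. Hanneke and N. Srebro. VC classes are adversarially robustly learnable, but only improperly. COLT, 2019.
- L. Pachter and B. Sturmfels. Tropical geometry of statistical models. PNAS, 2004.
- S. Sabato and N. Tishby. Multi-instance learning with any hypothesis class. JMLR, 2012.
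- Y. Wang, H. Zhang, H. Chen, D. Boning and C.-J. Hsieh. On $\ell_p$-norm robustness of ensemble decision stumps and trees. ICML, 2020. arXiv:2008.08755.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. Transactions of the AMS, 1968.

## A. Proof of Proposition 2

By scaling, assume $\rho=2$. For the first bound, place $T+1$ points at distance $6$ from each other along one axis, with thresholds at the midpoints. The weights can realize any sequence of values at these points.

For the second bound, put $r=\lfloor\log d\rfloor$ and index the features by $j=0,\dots,d-1$. For $1\le i\le\lceil T/2\rceil$ and $0\le l<r$, let $x^{i,l}$ have $j$-th coordinate $20i+6\,j[l]$, where $j[l]$ is the $l$-th bit of $j$.

Given a labeling, start from the constant $-\frac12$. For each $i$, choose the feature $j<2^r$ whose bits mark the positive points among $x^{i,0},\dots,x^{i,r-1}$, and add
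$$\mathbf 1[z_j\ge20i+3]-\mathbf 1[z_j\ge20i+13].$$
Omit the second stump for the last $i$. This uses at most $T$ stumps. The terms for $i$ vanish near the points of every other block, and all thresholds are at distance at least $3$ from all points. The ensemble is therefore robust with the required labels. ∎

## B. Proof of Theorem 3

We prove $\mathrm{VC}_p(\mathcal E_{T,d})=O(T\Lambda+T\log2d)$ for all $d\ge1$, by counting sign patterns in the manner of Goldberg & Jerrum (1995). We use the following consequence of Warren (1968, Theorem 2). For $M\ge T$ nonzero real polynomials of degree at most $D\ge1$ in $T$ variables, the complement of their zero sets has at most $(8eDM/T)^T$ connected components.

Suppose $m=\mu T\ge2T$ examples are shattered. Define types as in Theorem 1, using the coordinates of the examples as breakpoints. A threshold has at most $2m+1\le3m$ positions, so there are at most $(24dT^2\mu)^T$ types. Fix one of them.

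**Reachable cells.** The thresholds cut $\mathbb R^d$ into cells $\prod_j[l_j,r_j)$, and the leaf vector $\chi$ is constant on each cell. For an example $x$, the infimum of $\|z-x\|_p^p-1$ over a cell equals
$$f_{x,S}(\eta)=\sum_{t\in S}|\eta_t-x_{j(t)}|^p-1,$$
where $S$ contains at most one threshold from each feature. The infimum is attained exactly when $x_j<r_j$ for all $j$. The type determines both $S$ and whether the infimum is attained.

The cell meets the unit ball exactly when $f_{x,S}<0$, or when $f_{x,S}=0$ and the infimum is attained. So the type and the signs of all the $f_{x,S}$ determine $Z_1,\dots,Z_m$.

If feature $j$ has $T_j$ thresholds, the number of sets $S$ is at most
$$\prod_j(1+T_j)\le(1+T/k)^k\le2^\Lambda .$$
There are thus at most $m2^\Lambda$ functions. Those with $S=\emptyset$ are constant and can be ignored.

**Counting their signs.** Write $p=2a/b$ with positive integers $a,b$. For $c>0$ and nonempty $S$, consider
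$$\prod_{\omega}\Big(\sum_{t\in S}\omega_tu_t-c\Big),$$
where $\omega$ ranges over all tuples of $b$-th roots of unity. This polynomial is invariant under conjugation of its coefficients and under multiplication of any $u_t$ by a $b$-th root of unity. It is therefore a real polynomial in the variables $u_t^b$.

Substituting $u_t^b=(\eta_t-x_{j(t)})^{2a}$ gives a polynomial in $\eta$ of degree at most $2ab^k$. It is nonzero, as one sees by setting $\eta_t=x_{j(t)}$. It vanishes wherever $f_{x,S}=c-1$.

Choose one $\eta\in\mathbb R^T$ for each pattern of signs in $\{-,0,+\}$. Take $\xi\in(0,1)$ smaller than every nonzero value $|f_{x,S}|$ at the chosen points. At these points the functions $f_{x,S}\pm\xi$ are nonzero, and their signs determine the original pattern.

Move the points slightly, keeping these signs, so that they avoid the zeros of the at most $2m2^\Lambda$ polynomials obtained with $c=1\pm\xi$. On each component of the complement of these zeros, the continuous functions $f_{x,S}\pm\xi$ have constant signs. The chosen points therefore lie in different components. By Warren's bound, there are at most $(32e\,ab^k2^\Lambda\mu)^T$ patterns.

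**Conclusion.** Multiply the number of types, the number of sign patterns, and the bound (1) with $R\le T$. This gives
$$2^\mu\le O\big(dT^4\,ab^k\,2^\Lambda\big)\,\mu^6 .$$
Since $k\le\Lambda$ and $\log2T\le\Lambda$, we conclude that $\mu=O(\Lambda+\log2d)$. ∎
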